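# A Square-Root Speed-Up for Generalized Symmetric Matrix Factorization by Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the negative relaxation parameter in the alternating method of Yang, Wan, Zhang and Liang can provably accelerate nonconvex matrix factorization. We show that it can, for all polyhedral regularizers and hence for symmetric nonnegative matrix factorization. We fix the relaxation at the value where the method reflects each block, and we draw the proximal parameters from one explicit sequence that is independent of the problem. No line search or restart is used. For every $\delta>0$, a bounded run reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-1/2-\delta})$ iterations. The constant depends on the dimensions but is uniform over bounded data. The whole sequence converges. If the Kurdyka–Łojasiewicz exponent at its limit is $\theta>1/2$, the objective gap is $O(k^{-2/(2\theta-1)+\delta})$, which is essentially the square of the known rate. Under a Polyak–Łojasiewicz inequality with constant $\mu$, the iteration count scales as $\mu^{-1/2-\delta}$. The proof combines an exact energy inequality with Lipschitz vector fields that follow chords of the trajectory.

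## 1 Introduction

Matrix factorizations are usually computed by updating one factor at a time. Yang, Wan, Zhang and Liang [1] treat many such problems through the model

$$
\min_{X,Y\in\mathbb R^{n\times r}}\ F(X,Y):=\Psi(X)+\Phi(Y)+\underbrace{\tfrac12\|\mathcal A(XY^\top)-b\|^2+\tfrac\lambda2\|X-Y\|_F^2}_{f(X,Y)},\tag{GSMF}
$$

where $\mathcal A\mathcal A^*$ is the identity and $\lambda\ge0$. Their method, A-NAUM, builds on [2]. It replaces the data term by

$$
\tfrac\alpha2\|XY^\top-Z\|_F^2+\tfrac\beta2\|\mathcal A(Z)-b\|^2,\qquad \tfrac1\alpha+\tfrac1\beta=1.
$$

Its distinctive feature is that $\beta$ may be negative, and the best choices in their experiments, $\alpha=0.6$ and $\alpha=0.8$, are of this kind. However, the rate exponents proved in [1] do not depend on $\alpha$. They are those of ordinary descent methods under the Kurdyka–Łojasiewicz (KL) property [3].

A negative $\beta$ is a form of over-relaxation. For two-block positive definite linear systems, Young's theorem [4] shows that over-relaxation replaces the iteration count by its square root. For low-rank problems, a local version is known at nondegenerate minimizers of smooth objectives [5]. That result rests on linearization. It does not address distant starting points, changing active sets or degenerate limits.

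We prove a global square-root law that covers all three situations. Our contributions are the following.

- **A method with a fixed schedule.** We take $\alpha=\frac12$ and $\beta=-1$, and prescribe the proximal parameters in advance (Section 4). One version needs only one proximal mapping per factor and iteration.
- **An accelerated descent inequality.** For an ordinary descent method, a decrease of $\Delta$ over $T$ iterations guarantees a squared residual of order $\Delta/T$. On each block of our schedule it guarantees $\Delta/T^{2-\delta}$ (Theorem 5.1).
- **Squared rates.** This inequality gives the bounds below (Theorems 5.2–5.4). Section 6 gives instances on which the monotone form of A-NAUM cannot beat its known sublinear rates.

| Quantity | Ordinary descent methods | This paper |
|---|---|---|
| $\min_{k\le T}\operatorname{dist}(0,\partial F(X^k,Y^k))$ | $o(T^{-1})$ | $O(T^{-2+\delta})$ |
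| Objective gap, KL exponent $\theta>\frac12$ | $O(k^{-\frac1{2\theta-1}})$ | $O(k^{-\frac2{2\theta-1}+\delta})$ |
| Distance to the limit | $O(k^{-\frac{1-\theta}{2\theta-1}})$ | $O(k^{-\frac{2(1-\theta)}{2\theta-1}+\delta})$ |
| Objective gap, Polyak–Łojasiewicz constant $\mu$ | $O(e^{-c\mu k})$ | $O(e^{-c\mu^{1/2+\delta}k})$ |

We require $\Psi$ and $\Phi$ to be polyhedral convex, which is more restrictive than [1]. This class contains nonnegativity, box and simplex constraints, $\ell_1$ penalties and anisotropic total variation. Convex quadratic regularizers can also be included in $f$.

Section 2 collects the tools, and Section 3 proves the geometric result behind the analysis. Sections 4 and 5 present the method and its convergence theory. Section 6 contains the example, and Section 7 concludes.

## 2 Notation and preliminaries

We write $z=(X,Y)\in\mathbb R^m$ with $m=2nr$, and $h(z)=\Psi(X)+\Phi(Y)$. Norms of points are Euclidean or Frobenius norms. The function $h$ is proper, convex and polyhedral, so $\partial F=\nabla f+\partial h$.

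Fix $\kappa\ge\max\{\lambda,\|b\|\}$ and put

$$
\mathcal Q=[-\kappa-1,\kappa+1]^m,\qquad \mathcal D=\mathcal Q\cap\operatorname{dom}h .
$$

Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on $n,r,\Psi,\Phi,\kappa$. A subscript $\delta$ allows dependence on $\delta$ as well. For example, $F$ is $C$-Lipschitz on the compact set $\mathcal D$.

Let $z(t)$ be a curve in $\mathcal D$, defined for $t$ near $0$, such that $z$ and $F\circ z$ are differentiable at $0$. Applying the subgradient inequality for $h$ with both signs of $t$ gives

$$
(F\circ z)'(0)=\langle g,z'(0)\rangle\qquad\text{for all }g\in\partial F(z(0)).\tag{2.1}
$$

We say that $F$ has *KL exponent* $\theta\in[\frac12,1)$ at $\bar z$ if, for some $c'>0$,

$$
\operatorname{dist}(0,\partial F(z))\ge c'\,(F(z)-F(\bar z))_+^\theta
$$

for all $z\in\operatorname{dom}F$ near $\bar z$. Since $F$ is semialgebraic and continuous on its closed domain, such an exponent exists at every point [6].

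A *stratification* of a closed semialgebraic set $\mathcal X$ of dimension $e$ is a sequence of closed semialgebraic sets

$$
\emptyset=\mathcal X^{-1}\subseteq\mathcal X^0\subseteq\dots\subseteq\mathcal X^e=\mathcal X
$$

in which each $\mathcal X^\ell\setminus\mathcal X^{\ell-1}$ is empty or an $\ell$-dimensional $C^1$ manifold. For a point $q$ of this manifold, put $\ell(q)=\ell$ and let $P_q$ be the orthogonal projector onto the tangent space. A vector field $v$ is *tangent* if $P_qv(q)=v(q)$ at every point.

A *chain* from $q$ is a sequence $q_0=q,q_1,\dots,q_t$ in which $q_{i+1}$ is a point of $\mathcal X^{\ell(q_i)-1}$ nearest to $q$. We put $d_i=\operatorname{dist}(q,\mathcal X^{\ell(q_i)-1})\in(0,\infty]$, with the convention $1/\infty=0$.

The next result is the uniform form of Mostowski's Lipschitz stratification theorem, due to Halupczok and Yin. It is a special case of [7, Theorem 1.3.5], using Definition 1.3.3(3) there with $c=2$.

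**Proposition 2.1.** *A semialgebraic family of closed sets of equal dimension has a semialgebraic family of stratifications with the following property. There is one constant $C_0$ such that every chain in every member satisfies*

$$
\begin{aligned}
\|(I-P_q)P_{q_1}\cdots P_{q_t}\|&\le C_0\,d_0/d_t&&(t\ge1),\\
\|(P_q-P_{q'})P_{q_1}\cdots P_{q_t}\|&\le C_0\|q-q'\|/d_t&&(t\ge0),
\end{aligned}\tag{2.2}
$$

*whenever $\ell(q')=\ell(q)$ and $\|q-q'\|\le d_0$.*

We also use the quasi-convex decomposition of Kurdyka and Parusiński [8].

**Proposition 2.2.** *For each semialgebraic family there is a constant $C_1$ such that every member is a union of at most $C_1$ pieces with the following property. Any two points $q,q'$ of a piece are joined within it by a piecewise $C^1$ arc of length at most $C_1\|q-q'\|$.*

The extension lemma below is due to Mostowski and Parusiński; see [9, Proposition 1.5]. We include a proof because we need its constant to be uniform over a family.

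**Lemma 2.1.** *In the setting of Proposition 2.1, let $\tilde v$ be an $L$-Lipschitz field on the ambient space that is tangent on $\mathcal X^{\ell-1}$. Then the field $q\mapsto P_q\tilde v(q)$ on $\mathcal X^\ell$ extends to a tangent $C_2L$-Lipschitz field on $\mathcal X$, where $C_2$ depends only on the family.*

*Proof.* See Appendix A. ∎

## 3 Tangent fields along chords

We will test the optimality conditions of the algorithm against vector fields of the following kind.

**Definition 3.1.** A pair of maps $\xi:\mathcal D\to\mathbb R^m$ and $\phi:\mathcal D\to\mathbb R$ is *$L$-tangent* if $\xi$ is $L$-Lipschitz, $\|\xi\|\le L$, and

$$
\langle g,\xi(z)\rangle=\phi(z)\qquad\text{for all }z\in\mathcal D,\ g\in\partial F(z).
$$

The next proposition says that, apart from a few exceptional scales, suitable chords of the graph of $F$ extend to almost constant tangent pairs. The unit of length $R$ and the unit of objective value $\Delta$ are arbitrary.

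**Proposition 3.1.** *There are constants $C$ and $\chi$, and for each $\delta\in(0,1)$ a constant $\rho_\delta>0$, such that the following holds for all admissible data and all $R,\Delta>0$.*

*Each $z\in\mathcal D$ has a set $\Lambda(z)\subset[0,\infty]$ of at most $m+1$ exceptional scales. For $\rho\le\rho_\delta$, call $z$ $\rho$-regular if $\Lambda(z)\cap(\rho^2,\rho^\delta]=\emptyset$. The $\rho$-regular points can be colored with $\chi$ colors so that, whenever $z_1,z_2$ have the same color and*

$$
\|z_2-z_1\|\le5\rho R,\qquad |F(z_2)-F(z_1)|\le5\rho\Delta,
$$

*there is an $L$-tangent pair with $L=C\rho^{1-\delta}$ satisfying*

$$
\begin{aligned}
\|\xi(z)-(z_2-z_1)\|&\le L\rho R,\\
|\phi(z)-(F(z_2)-F(z_1))|&\le L\big(\rho\Delta+|F(z)-F(z_1)|\big)
\end{aligned}\tag{3.1}
$$

*for all $z\in\mathcal D$ with $\|z-z_1\|\le5\rho R$.*

*Proof.* Define closed subsets of $\mathbb R^{m+2}$ by

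$$
G=\Big\{\Big(\frac zR,\frac{F(z)}R,\frac e\Delta\Big):z\in\mathcal D,\ e\in\mathbb R\Big\},\qquad
H=\Big\{\Big(\frac zR,\frac eR,\frac e\Delta\Big):z\in\mathcal Q,\ e\in\mathbb R\Big\}.
$$

The sets $\mathcal X=G\cup H$ have dimension $m+1$. They form a semialgebraic family, parametrized by $R$, $\Delta$ and the coefficients of $f$. Stratify them by Proposition 2.1, and split each $\mathcal X^\ell\setminus\mathcal X^{\ell-1}$ into pieces by Proposition 2.2. For $z\in\mathcal D$ put

$$
\hat z=(z/R,\,F(z)/R,\,F(z)/\Delta)\in G\cap H,\qquad
\Lambda(z)=\{\operatorname{dist}(\hat z,\mathcal X^\ell):0\le\ell\le m\}.
$$

*Step 1: the coloring.* For a $\rho$-regular $z$, let $\ell$ be the least index with $\operatorname{dist}(\hat z,\mathcal X^\ell)\le\rho^2$. Choose a nearest point $q\in\mathcal X^\ell$. For small $\rho$, regularity gives

$$
\operatorname{dist}(q,\mathcal X^{\ell-1})\ge\rho^\delta-\rho^2\ge\rho^\delta/2 .
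$$

Color $z$ by $\ell$ together with a piece that contains $q$.

*Step 2: a field along the chord.* Let $q,q'$ be the points chosen for $z_1,z_2$. Since $F$ is Lipschitz, $\|q-q'\|\le C\rho$. They are therefore joined in $\mathcal X^\ell\setminus\mathcal X^{\ell-1}$ by an arc of length at most $C\rho$, which is less than $\rho^\delta/2$ for small $\rho$. By (2.2) with $t=0$, the projectors along this arc are within $C\rho^{1-\delta}$ of $P_q$. Integration gives

$$
\|(I-P_q)(q'-q)\|\le C\rho^{2-\delta}.
$$

The field $\tilde v(y)=(1-2\rho^{-\delta}\|y-q\|)_+(q'-q)$ vanishes on $\mathcal X^{\ell-1}$. Lemma 2.1 thus provides a tangent field $v$ on $\mathcal X$, with Lipschitz constant $L_0=C\rho^{1-\delta}$, such that $v(q)=P_q(q'-q)$. Hence

$$
\|v(\hat z_1)-(\hat z_2-\hat z_1)\|\le C\rho^{2-\delta}.\tag{3.2}
$$

*Step 3: consequences of tangency.* Write $v=(v_1,v_2,v_3)\in\mathbb R^m\times\mathbb R\times\mathbb R$. At each point of $\mathcal X$, the vector $v$ is the velocity of a two-sided $C^1$ curve in $\mathcal X$. At a point of $G\setminus H$ this curve lies locally in $G$, so (2.1) gives

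$$
\langle g,v_1\rangle=v_2\qquad\text{for all }g\in\partial F(z).\tag{3.3}
$$

At a point of $H\setminus G$ the curve lies locally in $H$. Therefore

$$
Rv_2=\Delta v_3,\qquad\text{and}\qquad v_1=0\ \text{ if $z$ is a vertex of }\mathcal Q.\tag{3.4}
$$

For fixed $z$, at most one value of $e$ gives a point of $G\cap H$. By continuity in $e$, (3.3) holds on all of $G$ and (3.4) holds on all of $H$.

*Step 4: the pair.* Put $e_1=F(z_1)$ and

$$
y_G(z)=(z/R,F(z)/R,e_1/\Delta),\qquad y_H(z)=(z/R,e_1/R,e_1/\Delta).
$$

Define $\xi=Rv_1\circ y_G$ and $\phi=Rv_2\circ y_G$. The map $\xi$ is $CL_0$-Lipschitz. Comparing $y_G(z)$ with $y_H$ at a vertex of $\mathcal Q$ gives $\|\xi\|\le CL_0$. By (3.3), the pair is $CL_0$-tangent.

The first bound in (3.1) follows from (3.2) and $y_G(z_1)=\hat z_1$. For the second, (3.4) and $y_H(z_1)=\hat z_1$ give

$$
\begin{aligned}
|\phi(z)-\Delta v_3(\hat z_1)|
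&\le R\,|v_2(y_G(z))-v_2(y_H(z))|+\Delta\,|v_3(y_H(z))-v_3(y_H(z_1))|\\
&\le L_0|F(z)-e_1|+5L_0\rho\Delta .
\end{aligned}
$$

Apply (3.2) once more and take $L=CL_0$. ∎

We also record a form of Yomdin's bound on near-critical values [10].

**Lemma 3.1.** *For every $\varepsilon\ge0$, the values of $F$ on $\{z\in\mathcal D:\operatorname{dist}(0,\partial F(z))\le\varepsilon\}$ are covered by at most $C$ intervals of length $C\varepsilon$.*

*Proof.* These sets form a semialgebraic family, so Proposition 2.2 applies. Along an arc in one piece, (2.1) gives $|(F\circ z)'|\le\varepsilon\|z'\|$ almost everywhere. The arcs have length at most $C$. ∎

## 4 A reflected alternating updating method

Let $Q(Y)=\nabla^2_{XX}f$ and $Q'(X)=\nabla^2_{YY}f$. Both are positive semidefinite. The method also uses linear maps $B(Y)$ and $B'(X)$, specified below, which are $C$-bounded and $C$-Lipschitz on $\mathcal Q$.

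**Algorithm 1 (RAUM).** Choose $z^0\in\operatorname{dom}F$ and set $U^0=V^0=0$. For $k=0,1,\dots$, take $\gamma_k$ from Section 4.2 and perform two steps.

**Step 1.** Set $X^{k+1}=X^k+D$ and $U^{k+1}=B(Y^k)D$, where $D$ minimizes

$$
\Psi(X^k+D)+\langle\nabla_Xf(X^k,Y^k),D\rangle+\tfrac14\langle D,Q(Y^k)D\rangle+\tfrac14\|B(Y^k)D-U^k\|^2+\tfrac{\gamma_k}2\|D\|^2 .
$$

**Step 2.** Set $Y^{k+1}=Y^k+D$ and $V^{k+1}=B'(X^{k+1})D$, where $D$ minimizes

$$
\Phi(Y^k+D)+\langle\nabla_Yf(X^{k+1},Y^k),D\rangle+\tfrac14\langle D,Q'(X^{k+1})D\rangle+\tfrac14\|B'(X^{k+1})D-V^k\|^2+\tfrac{\gamma_k}2\|D\|^2 .
$$

### 4.1 Updates for $X$ and $Y$

We give three choices of $B$. The choices of $B'$ are symmetric.

**Exact update.** Take $B=0$. Without regularizers, and in the limit $\gamma_k\to0$, Step 1 reflects $X^k$ through a minimizer of $F(\cdot,Y^k)$. This is over-relaxation with factor $2$.

**Proximal update.** Take $B(Y)D=(\mathcal I-\mathcal A^*\mathcal A)(DY^\top)$. Since $\mathcal A^*\mathcal A$ is an orthogonal projector, $X^{k+1}$ minimizes

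$$
\Psi(X)+\tfrac14\|X(Y^k)^\top-Z\|_F^2+\tfrac\lambda2\|X-Y^k\|_F^2+\tfrac{\gamma_k-\lambda/2}2\|X-X^k\|_F^2,
$$

where

$$
Z=X^k(Y^k)^\top-2\mathcal A^*\big(\mathcal A(X^k(Y^k)^\top)-b\big)+U^k .
$$

This is subproblem (U1a) of [1] with $\alpha=\frac12$, $\beta=-1$ and proximal parameter $\gamma_k-\lambda/2$. Here $Z$ is refreshed before each factor and includes the correction $U^k$. For fully observed data, as in symmetric nonnegative matrix factorization, $U^k=V^k=0$.

**Prox-linear update.** Append to the preceding $B(Y)D$ the component $D\big((1+\|Y\|_F^2)I-Y^\top Y\big)^{1/2}$. Then $Q+B^*B$ is a multiple of the identity, and Step 1 is one evaluation of the proximal mapping of $\Psi$.

### 4.2 The schedule

We define finite sequences $S_j$, called *blocks*, by recursion. For $j<2$ the block $S_j$ is empty. For $j\ge2$ let

$$
K=2^j,\qquad N=2^{\lfloor\log_2j\rfloor},\qquad \pi(i)=i+\lceil2\log_2(i+1)\rceil .
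$$

The block $S_j$ has $N$ *runs*, each consisting of $NK$ terms equal to $1/K$. Every $t\in\{1,\dots,N-1\}$ is an odd multiple of $N2^{-i}$ for exactly one $i\ge1$. Between runs $t$ and $t+1$ we insert $S_{j-\pi(i)}$ and call it a *child of rank $i$*.

There are $2^{i-1}$ children of rank $i$, and $\sum_{i\ge1}(i+1)^{-2}<1$. Induction therefore gives

$$
|S_j|\le2N^2K\le2j^22^j,\qquad \sum_{\gamma\in S_j}1/\gamma\le2N^2K^2.\tag{4.1}
$$

The sequence $(\gamma_k)$ is built in rounds $t=1,2,\dots$. In round $t$ we append, in increasing order of $j\ge2$, every $S_j$ for which $j^42^j$ divides $t$. A *copy* of $S_j$ is an interval of iterations on which $(\gamma_k)$ equals $S_j$.

By (4.1), the first $t$ rounds contain at most $2t$ terms. Also, for $j\ge3$, at least $2^j$ copies of $S_2$ precede the first appended copy of $S_j$. Consequently:

- **(S1)** The first $T$ iterations contain at least $\lfloor T/(j^42^{j+1})\rfloor$ disjoint copies of $S_j$.
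- **(S2)** $1/(k+4)\le\gamma_k\le1/4$ for all $k$.

### 4.3 Comparisons with existing frameworks

The closest earlier result is the local theorem of Oseledets, Rakhuba and Uschmajew [5]. Over-relaxation was used earlier for matrix completion in [11]. Its relations with momentum and with energy-dissipating discretizations are known for linear systems [12, 13], and they motivate Lemmas 5.1 and 5.2. The KL analysis of extrapolated block methods in [14] gives the unaccelerated exponents. Accelerated rates under growth conditions are known for convex functions [15, 16].

Dimension-free theory addresses a different regime. For smooth unconstrained problems, the deterministic first-order exponents are $7/4$ and $5/3$ under Lipschitz second and third derivatives, respectively [17, 18]. With constraints, there is an $\varepsilon^{-2}$ barrier [19]. Our bounds are consistent with these because our constants depend on the dimension.

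Recursive schedules appear in universal restarting [20] and in step-size acceleration [21]. Lai and Song [22] use Lipschitz stratifications to prove convergence of subgradient sequences. Here they serve to compare the progress of the method at different scales of $\gamma_k$.

## 5 Convergence analysis

**Assumption A.** The functions $\Psi$ and $\Phi$ are proper, convex and polyhedral, $\max\{\lambda,\|b\|\}\le\kappa$, and all iterates lie in $[-\kappa,\kappa]^m$.

Inequality (5.1) below does not use boundedness, and it implies $F(z^k)\le F(z^0)$. The iterates are therefore bounded whenever $F$ is level-bounded. This holds, for example, for symmetric nonnegative matrix factorization with $\lambda>0$.

We use the notation

$$
w^k=(X^{k+1},Y^k),\qquad d^k=z^{k+1}-z^k,\qquad s_k=\|d^k\|,
$$

$$
\sigma_k^2=s_{k-2}^2+s_{k-1}^2+s_k^2,\qquad \mathcal H_k=F(z^k)+\tfrac14\|U^k\|^2+\tfrac14\|V^k\|^2 .
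$$

### 5.1 Convergence analysis I: an accelerated descent inequality

**Lemma 5.1 (Energy).** *Under Assumption A, for all $k\ge0$,*

$$
\mathcal H_{k+1}+\gamma_ks_k^2\le\mathcal H_k.\tag{5.1}
$$

*For $k\ge2$, we also have $\operatorname{dist}(0,\partial F(z^k))\le C\sigma_k$ and*

$$
0\le\mathcal H_k-F(z^k)\le C\sigma_k^2,\qquad \mathcal H_{k+1}-C\sigma_k^2\le F(w^k)\le\mathcal H_k.\tag{5.2}
$$

**Lemma 5.2 (Momentum).** *Under Assumption A, there are vectors $p^k$ with $\|p^k\|\le C\sigma_k$ such that every $L$-tangent pair satisfies, for $k\ge2$,*

$$
\phi(z^k)+\phi(w^k)=-2\gamma_k\langle d^k,\xi(z^k)\rangle+\langle p^k,\xi(z^k)\rangle-\langle p^{k+1},\xi(z^{k+1})\rangle+O(L\sigma_k^2).\tag{5.3}
$$

*Proofs.* See Appendix B. ∎

For a finite set $I$ of iterations, define its *drop* and its *weight* by

$$
\Delta(I)=\sum_{k\in I}(\mathcal H_k-\mathcal H_{k+1}),\qquad W(I)=\sum_{k\in I}1/\gamma_k .
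$$

By (5.1) and the Cauchy–Schwarz inequality,

$$
\Big(\sum_{k\in I}s_k\Big)^2\le W(I)\,\Delta(I).\tag{5.4}
$$

Averaging alone gives a child of rank $i$ that carries a fraction $O(2^{-i})$ of the drop of its block. The next proposition improves this to almost $4^{-i}$ for a suitable rank. The idea is that, along a good chord, the runs account for almost all of the drop.

**Proposition 5.1.** *Under Assumption A, for each $\delta\in(0,1)$ there is a constant $j_\delta$ with the following property. Every copy $I$ of $S_j$ with $j>j_\delta$ contains a copy $I'$ of some $S_{j'}$, with $2\le j'<j$, such that*

$$
\Delta(I')\le4^{-(1-\delta)(j-j')}\Delta(I).
$$

*Proof.* Put $\Delta=\Delta(I)$, $W=N^2K^2$ and $R=\sqrt{W\Delta}$. We may assume $\Delta>0$, since otherwise the child of rank $1$ works. Apply Proposition 3.1 with these $R$ and $\Delta$. Fix an integer $a$ with $2^{a-1}>2\chi$.

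Choose a large integer $i_1$, depending on $\delta$. Define $i_{u+1}=\lceil2i_u/\delta\rceil$ for $1\le u<4(m+1)$, and call the numbers $\rho=2^{-i_u}$ *candidate scales*. Their intervals $(\rho^2,\rho^\delta]$ are disjoint. We take $i_1$ so large that each candidate has $\rho\le\rho_\delta$ and $\rho\le L\le1$. We then take $j_\delta$ so large that, for $j>j_\delta$ and each candidate $\rho=2^{-i}$,

$$
N\ge2^{i+a},\qquad N\ge\rho^{-4},\qquad j-\pi(i+a)\ge2 .
$$

*Step 1: marked iterations.* Let $\Delta_t$ be the drop of run $t$. By (5.1), the sum of $\sigma_k^2$ over this run, omitting its first two indices, is at most $3K\Delta_t$. Among the indices of this sum we can therefore choose $k_t^-$ within the first $K$ indices of the run, $k_t^+$ within the last $K$, and $k_t$ between them, such that

$$
\sigma_{k_t^\pm}^2\le6\Delta_t,\qquad \sigma_{k_t}^2\le6\Delta_t/N.\tag{5.5}
$$

Each point $z^{k_t}$ fails to be regular for at most $m+1$ candidates. Hence some candidate $\rho=2^{-i}$ makes at least three quarters of these $N$ points regular. Fix this $\rho$.

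*Step 2: a chord.* Divide the runs into $1/\rho$ consecutive groups of $\rho N$ runs. A group, together with the children between its runs, is called a *cell*.

Fewer than a quarter of the cells have drop above $4\rho\Delta$. At most half have a majority of irregular points $z^{k_t}$. Choose a cell with neither defect.

For $i'>i$, this cell contains at most $2^{i'-i-1}$ children of rank $i'$, and it contains none of smaller rank. By (4.1), a child of rank $i'$ has weight at most $4^{-i'}W$. Thus the children in the cell have total weight at most $\rho^2W$, while its runs have weight $\rho W$. By (5.4), the trajectory has length at most $\sqrt8\,\rho R$ in the cell.

Divide the runs of the cell into $2^a$ equal consecutive subgroups. More than $2\chi$ of them contain a regular point $z^{k_t}$, so three contain points of the same color. Let $k'<k''$ be the corresponding indices in the outer two. The interval $J=[k',k'')$ then contains a whole subgroup. It also contains a child $I'$ whose rank is at most $i+a$.

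By (5.2) and (5.5),

$$
F(z^{k''})-F(z^{k'})=-\Delta(J)+O(\Delta/N).
$$

For large $i_1$, this has absolute value at most $5\rho\Delta$. Proposition 3.1 therefore applies to $z^{k'}$ and $z^{k''}$. Put $D=z^{k''}-z^{k'}$. For $k'\le k\le k''$ we obtain

$$
\xi(z^k)=D+O(L\rho R).\tag{5.6}
$$

For $k\in J$, (3.1) and (5.2) give

$$
\phi(z^k)+\phi(w^k)=-2\Delta(J)+O(L\rho\Delta+L\sigma_k^2).\tag{5.7}
$$

*Step 3: summing the momentum identity.* Let

$$
J_0=J\cap\bigcup_t[k_t^-,k_t^+),\qquad J_1=J\setminus J_0,\qquad D_0=\sum_{k\in J_0}d^k,\qquad D_1=\sum_{k\in J_1}d^k.
$$

Then $D=D_0+D_1$ and $I'\subseteq J_1$. At most $2K$ indices of each run belong to $J_1$, and $J$ contains a whole subgroup. Hence $\tau:=W(J_0)$ satisfies

$$
c\rho W\le\tau\le\rho W,\qquad\text{and}\qquad W(J_1)\le\rho^2W+2\rho W/N\le3\rho^2W.\tag{5.8}
$$

On $J_0$ we have $\gamma_k=1/K$. Multiply (5.3) by $K/2$ and sum over $J_0$. The terms containing $p^k$ telescope within each run, leaving only marked indices. By (5.5), (5.6) and $\|D\|\le\sqrt8\,\rho R$, these terms contribute at most

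$$
CK\rho R\sum_{t\text{ in the cell}}\sqrt{\Delta_t}\le CK\rho R\sqrt{\rho N\cdot4\rho\Delta}\le\frac{C\rho^2W\Delta}{\sqrt N}.
$$

The terms containing $\sigma_k^2$ contribute at most $CLK^2\rho\Delta=CL\rho W\Delta/N^2$. Since $N\ge\rho^{-4}$ and $L\ge\rho$, both contributions are $O(L\rho^2W\Delta)$. The remaining errors in (5.6) and (5.7) contribute $O(L\rho^2R^2)$ and $O(\tau L\rho\Delta)$, which are of the same order. We conclude that

$$
\tau\Delta(J)\le\langle D_0,D_0+D_1\rangle+CL\rho^2W\Delta.\tag{5.9}
$$

*Step 4: cancellation.* By (5.4) and (5.8),

$$
\|D_0\|^2\le\tau\Delta(J_0),\qquad \|D_0\|\le\sqrt8\,\rho R,\qquad \|D_1\|\le\rho\sqrt{3W\Delta(J_1)} .
$$

The first bound cancels the part $\tau\Delta(J_0)$ of the left side of (5.9). Dividing what remains by $\tau\ge c\rho W$ gives

$$
\Delta(J_1)\le C\rho\sqrt{\Delta\cdot\Delta(J_1)}+CL\rho\Delta .
$$

Therefore $\Delta(I')\le\Delta(J_1)\le C\,2^{-(2-\delta)i}\Delta$, where $C$ does not depend on $i$.

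The child $I'$ is a copy of $S_{j'}$ with $j-j'\le\pi(i+a)=i+O(\log i)$. For large $i_1$ we have $C\,2^{-(2-\delta)i}\le4^{-(1-\delta)\pi(i+a)}$, which proves the claim. ∎

**Theorem 5.1.** *Under Assumption A, for every $\delta\in(0,1)$, each copy $I$ of $S_j$ with $j\ge2$ contains an index $k\ge2$ such that*

$$
\operatorname{dist}(0,\partial F(z^k))^2+\sigma_k^2\le C_\delta\,4^{-(1-\delta)j}\Delta(I).\tag{5.10}
$$

*Proof.* Apply Proposition 5.1 repeatedly until reaching a copy $I'$ of $S_{j'}$ with $2\le j'\le j_\delta$. Its drop is at most $4^{-(1-\delta)(j-j')}\Delta(I)$. On $I'$ we have $\gamma_k\ge2^{-j_\delta}$, so its third index satisfies $\sigma_k^2\le2^{j_\delta}\Delta(I')$. Lemma 5.1 bounds the residual. ∎

### 5.2 Convergence analysis II: complexity and convergence rates

**Theorem 5.2 (Global complexity).** *Under Assumption A, for every $\delta>0$ and $T\ge2$,*

$$
\min_{k\le T}\operatorname{dist}(0,\partial F(z^k))\le C_\delta T^{-2+\delta}.
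$$

*Proof.* Put $\omega=2^{-(1-\delta)j}$, with $\delta$ small. Suppose that $M$ disjoint copies of $S_j$ each have drop at most $\Delta$. By (5.10), each contains an index $k$ with $\sigma_k\le C_\delta\omega\sqrt\Delta$.

Since $\sigma_k^2\le C\sigma_k$, Lemmas 3.1 and 5.1 place the corresponding values $\mathcal H_k$ in at most $C$ intervals of length $C_\delta\omega\sqrt\Delta$. One interval receives at least $M/C$ of the copies. Discard the earliest and the latest of these. As $\mathcal H_k$ is nonincreasing, at least $M/C-2$ copies remain whose drop is at most $C_\delta\omega\sqrt\Delta$.

Initially we may take $\Delta=C$. Repeat the argument $p$ times, where $2^{-p}\le\delta$. If $M$ is a sufficiently large constant depending on $\delta$, a copy remains whose drop is at most $C_\delta\omega^{2-2^{1-p}}$. By (5.10), it contains an iterate with residual at most $C_\delta\omega^{2-\delta}$.

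By (S1), the $M$ copies occur within $Mj^42^{j+1}$ iterations. Take the largest $j$ for which this is at most $T$, and rename $\delta$. Small $T$ is covered by enlarging $C_\delta$. ∎

**Theorem 5.3 (Convergence and rates).** *Under Assumption A, the sequence $(z^k)$ has finite length and converges to a stationary point $\bar z$. Let $\theta$ be a KL exponent of $F$ at $\bar z$.*

*(i) If $\theta=\frac12$, then $z^k$ and $F(z^k)$ converge R-linearly.*

*(ii) If $\theta>\frac12$, then for every $\delta>0$,*

$$
(F(z^k)-F(\bar z))_+=O\big(k^{-\frac2{2\theta-1}+\delta}\big),\qquad
\|z^k-\bar z\|=O\big(k^{-\frac{2(1-\theta)}{2\theta-1}+\delta}\big).
$$

*The constants in this theorem and its proof may depend on the sequence and on $\delta$.*

*Proof.* Let $\zeta=\lim\mathcal H_k$ and $E_k=\mathcal H_k-\zeta$. By compactness of $\mathcal D$ and the KL property, there are $\vartheta\in(\frac12,1)$ and $t_0>0$ such that

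$$
\operatorname{dist}(0,\partial F(z))\ge c\,(F(z)-\zeta)_+^\vartheta\qquad\text{for }z\in\mathcal D\text{ with }F(z)\le\zeta+t_0 .
$$

Lemma 5.1 then gives

$$
E_k^{2\vartheta}\le C\sigma_k^2\qquad\text{for all large }k.\tag{5.11}
$$

Let $e_j$ be the value of $E_k$ at the end of the first appended copy of $S_j$. These copies occur in increasing order of $j$. By (5.10) and (5.11),

$$
e_j^{2\vartheta}\le C\,4^{-(1-\delta)j}e_{j-1}\qquad\text{for large }j.
$$

Thus $y_j=4^{(1-\delta)j/(2\vartheta-1)}e_j$ satisfies $y_j^{2\vartheta}\le Cy_{j-1}$. Since $2\vartheta>1$, the sequence $(y_j)$ is bounded. The copy defining $e_j$ ends within $j^42^{j+1}$ iterations. After renaming $\delta$, we obtain

$$
E_k=O\big(k^{-2/(2\vartheta-1)+\delta}\big).\tag{5.12}
$$

By (5.4) and (S2),

$$
\sum_{T\le k<2T}s_k\le CT\sqrt{E_T}.\tag{5.13}
$$

Because $2/(2\vartheta-1)>2$, these bounds are summable over dyadic $T$. Hence $(z^k)$ has finite length and a limit $\bar z$. Since $\sigma_k\to0$, Lemma 5.1 gives $0\in\partial F(\bar z)$ and $F(\bar z)=\zeta$.

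Now that $z^k\to\bar z$, inequality (5.11) also holds with $\theta$ in place of $\vartheta$. If $\theta>\frac12$, then (5.12) and (5.13) with this exponent prove (ii).

If $\theta=\frac12$, every late copy $[k',k'')$ of $S_2$ satisfies $E_{k''}\le C(E_{k'}-E_{k''})$. By (S1), $E_k$ decays geometrically. So does $s_k^2\le(k+4)E_k$, which proves (i). ∎

The limit in Theorem 5.3 need not be isolated, strictly complementary or a local minimizer. Whenever the exact penalty theorem [1, Theorem 3.1] applies to it, its two factors coincide and are stationary for the symmetric problem.

**Theorem 5.4 (Square-root dependence on conditioning).** *Under Assumption A, suppose that $F_*=\inf F$ is finite. Suppose also that, for some $\mu\in(0,1]$ and all $k$,*

$$
\operatorname{dist}(0,\partial F(z^k))^2\ge\mu\,(F(z^k)-F_*).
$$

*Then, for every $\delta>0$,*

$$
F(z^T)-F_*\le2\exp\big(-c_\delta\,\mu^{1/2+\delta}\,T\big)\,(F(z^0)-F_*),
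$$

*where $c_\delta>0$ depends only on $n,r,\Psi,\Phi,\kappa,\delta$.*

*Proof.* Lemma 5.1 gives $\mathcal H_k-F_*\le C\sigma_k^2/\mu$. Apply (5.10) with a small parameter $\delta'$. Each copy of $S_j$ then multiplies $\mathcal H_k-F_*$ by at most $C_{\delta'}\mu^{-1}4^{-(1-\delta')j}$.

Take the least $j\ge2$ for which this factor is at most $\frac12$. If $\delta'$ is small enough, then $j^42^{j+1}\le C_\delta\mu^{-1/2-\delta}$. The claim follows from (S1), since $\mathcal H_0=F(z^0)$. ∎

## 6 An example separating the rates

Take $r=1$, $\lambda=1$ and $\Psi=\Phi=0$. For $\nu\ge1$ and $x,y\in\mathbb R^{\nu+1}$, let

$$
F=\tfrac12(x_0y_0-1)^2+\tfrac14\sum_{i=1}^{\nu-1}(x_iy_i-x_0y_{i+1})^2+\tfrac12(x_\nu y_\nu)^2+\tfrac12\|x-y\|^2 .
$$

The measurement matrices have unit norm and disjoint supports, so $\mathcal A\mathcal A^*$ is the identity. The function is level-bounded. Its minimizers are $\pm\bar z$, where $\bar z$ has $x=y=(1,0,\dots,0)$. Put $p=2^{\nu+1}$.

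Consider any method that satisfies, with fixed constants near $\bar z$,

$$
\|z^{k+1}-z^k\|\le C\|\nabla F(z^k)\|,\qquad F(z^{k+1})\le F(z^k)-c\|\nabla F(z^k)\|^2.\tag{6.1}
$$

This includes A-NAUM with monotone line search and any fixed $\alpha>0$. For that method, the first inequality follows from strong convexity of the subproblems. The second follows from the line search and [1, Lemma 5.3].

**Proposition 6.1.** *Every method satisfying (6.1) has starting points arbitrarily close to $\bar z$ from which*

$$
F(z^k)=\Omega\big(k^{-p/(p-2)}\big),\qquad \|\nabla F(z^k)\|=\Omega\big(k^{-(p-1)/(p-2)}\big).
$$

*From every starting point near $\bar z$, RAUM has $F(z^k)=O(k^{-2p/(p-2)+\delta})$ for all $\delta>0$.*

*Proof.* Let $\tilde u$ collect $x-y$ and all residuals except $x_\nu y_\nu$. Then $(x_1,\tilde u)$ are local coordinates at $\bar z$. On $\tilde u=0$ we have $x_\nu y_\nu=x_1^{p/2}$. Hence $F$ is comparable to $x_1^p+\|\tilde u\|^2$, and its Hessian has corank one. The splitting lemma gives analytic coordinates in which

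$$
F=t^p+\|u\|^2 .
$$

The KL exponent is therefore $1-1/p$. Small sublevel sets contain no stationary points other than $\pm\bar z$, so Theorem 5.3 gives the upper bound.

For the lower bound, (6.1) gives $|t_+-t|\le C(|t|^{p-1}+\|u\|)$. Convexity gives $t^p-t_+^p\le p|t|^{p-1}|t_+-t|$. Combining these with the descent inequality and Young's inequality yields

$$
\|u_+\|^2\le(1-c')\|u\|^2+C't^{2p-2}
$$

for some $c'\in(0,1)$. Put $A^2=2C'/c'$. If $\|u\|\le A|t|^{p-1}$, then

$$
\|u_+\|^2\le(1-c'/2)A^2t^{2p-2},\qquad |t_+-t|=O(|t|^{p-1}).
$$

The region $\|u\|\le A|t|^{p-1}$ is thus invariant within a small sublevel set. In it, $|t_+|^{2-p}\le|t|^{2-p}+O(1)$. Starting from $u=0$ and $t\ne0$ gives $|t_k|=\Omega(k^{-1/(p-2)})$, which proves both lower bounds. ∎

## 7 Conclusions

With polyhedral regularizers, negative relaxation and a predetermined schedule give alternating matrix factorization a square-root speed-up, up to an arbitrarily small loss in the exponent. The speed-up holds for global stationarity, for sublinear KL rates at every limit point, and for the dependence on the Polyak–Łojasiewicz constant.

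The constants come from stratification theorems and may grow very quickly with the dimension, so we make no claim about practical running times. The analysis does not cover column-wise updates or the non-Lipschitz regularizers allowed in [1]. We also do not know whether the loss $\delta$ can be removed.

## Appendix A. Proof of Lemma 2.1

Let $\ell(q)=\ell$ and take a maximal chain $q_0,\dots,q_t$ from $q$, so that $d_t=\infty$. Since $\tilde v$ is tangent at $q_1,\dots,q_t$,

$$
\tilde v(q)=\sum_{i=0}^{t-1}P_{q_1}\cdots P_{q_i}\big(\tilde v(q_i)-\tilde v(q_{i+1})\big)+P_{q_1}\cdots P_{q_t}\tilde v(q_t).
$$

Moreover, $\|\tilde v(q_i)-\tilde v(q_{i+1})\|\le2Ld_i$. Applying (2.2) term by term gives

$$
\|(I-P_q)\tilde v(q)\|\le CLd_0,\qquad \|(P_q-P_{q'})\tilde v(q)\|\le CL\|q-q'\|,
$$

for $\ell(q')=\ell$ and $\|q-q'\|\le d_0$. Here $C$ depends only on the family.

Put $v(q)=P_q\tilde v(q)$ on $\mathcal X^\ell$, and let $q,q'\in\mathcal X^\ell$. If $\|q-q'\|<\operatorname{dist}(q,\mathcal X^{\ell-1})$, the second bound gives $\|v(q)-v(q')\|\le CL\|q-q'\|$. Otherwise both points are within $2\|q-q'\|$ of $\mathcal X^{\ell-1}$, and the first bound gives the same conclusion.

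Extend $v$ to the ambient space by Kirszbraun's theorem, and repeat the argument for $\ell+1,\ell+2,\dots$. ∎

## Appendix B. Missing proofs in Section 5

Write $d^k=(d_X^k,d_Y^k)$. Since $f$ is quadratic in each block, the optimality conditions of Steps 1 and 2 read

$$
\begin{aligned}
2\psi^{k+1}+\nabla_Xf(z^k)+\nabla_Xf(w^k)+B(Y^k)^*(U^{k+1}-U^k)+2\gamma_kd_X^k&=0,\\
2\varphi^{k+1}+\nabla_Yf(w^k)+\nabla_Yf(z^{k+1})+B'(X^{k+1})^*(V^{k+1}-V^k)+2\gamma_kd_Y^k&=0,
\end{aligned}\tag{B.1}
$$

with $\psi^{k+1}\in\partial\Psi(X^{k+1})$ and $\varphi^{k+1}\in\partial\Phi(Y^{k+1})$. Put

$$
\eta^k=(\psi^k,\varphi^k),\qquad g^k=\eta^k+\nabla f(z^k)\in\partial F(z^k),\qquad \tilde g^k=(\psi^{k+1},\varphi^k)+\nabla f(w^k)\in\partial F(w^k).
$$

### B.1 Proof of Lemma 5.1

Take the inner product of the first line of (B.1) with $d_X^k/2$. Use convexity of $\Psi$, exactness of the trapezoidal rule for $f(\cdot,Y^k)$, and the inequality

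$$
2\langle U^{k+1}-U^k,U^{k+1}\rangle\ge\|U^{k+1}\|^2-\|U^k\|^2.
$$

This gives

$$
F(w^k)+\tfrac14\|U^{k+1}\|^2+\gamma_k\|d_X^k\|^2\le F(z^k)+\tfrac14\|U^k\|^2 .
$$

The second line gives the analogous inequality for $Y$. Together they prove (5.1). They also prove (5.2), because $\|U^{k+1}\|+\|V^{k+1}\|\le Cs_k$.

By (B.1) and the Lipschitz continuity of $\nabla f$ on $\mathcal Q$, both $\tilde g_X^k$ and $g^{k+1}$ are $O(s_{k-1}+s_k)$. Also $\tilde g_Y^k=g_Y^k+O(s_k)$. Hence, for $k\ge2$,

$$
\|g^k\|+\|g^{k+1}\|+\|\tilde g^k\|+\|\eta^{k+1}-\eta^k\|\le C\sigma_k.\tag{B.2}
$$

This includes the residual bound. ∎

### B.2 Proof of Lemma 5.2

Define

$$
p^k=\big(B(Y^k)^*U^k,\ B'(X^k)^*V^k+g_Y^k\big).
$$

By (B.2), both $p^k$ and $p^{k+1}$ are $O(\sigma_k)$. The first line of (B.1) expresses $g_X^k+\tilde g_X^k$, and the second expresses $\tilde g_Y^k+g_Y^{k+1}$. Since $B$ and $B'$ are Lipschitz, they yield

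$$
g^k+\tilde g^k=-2\gamma_kd^k+p^k-p^{k+1}+\eta^k-\eta^{k+1}+O(\sigma_k^2).
$$

Take the inner product with $\xi(z^k)$. In the terms containing $\tilde g^k$ and $p^{k+1}$, replace $\xi(z^k)$ by $\xi(w^k)$ and $\xi(z^{k+1})$, respectively. Each replacement costs $O(L\sigma_k^2)$. It remains to show that

$$
\langle\eta^k-\eta^{k+1},\xi(z^k)\rangle=O(L\sigma_k^2).\tag{B.3}
$$

The nonempty sets $(\partial h)^{-1}(\eta)$ are projections of faces of the epigraph of $h$, so they form a finite family of polyhedra. Disjoint polyhedra are a positive distance apart, and Hoffman's error bound applies to each intersecting pair. Hence there is $c>0$ such that, whenever $s_k\le c$, some point $z'$ satisfies

$$
\eta^k,\eta^{k+1}\in\partial h(z'),\qquad \|z'-z^k\|\le Cs_k\le1 .
$$

Then $z'\in\mathcal D$, and Definition 3.1 gives $\langle\eta^k-\eta^{k+1},\xi(z')\rangle=0$. So (B.3) follows from (B.2) and the Lipschitz bound on $\xi$.

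If $s_k>c$, the left side of (B.3) has absolute value at most $CL\sigma_k\le CL\sigma_k^2/c$. ∎

## References

[1] L. Yang, H. Wan, M. Zhang and L. Liang. Fast and effective computation of generalized symmetric matrix factorization. arXiv:2603.19147, 2026.

[2] L. Yang, T. K. Pong and X. Chen. A nonmonotone alternating updating method for a class of matrix factorization problems. *SIAM J. Optim.* 28, 2018.

[3] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

[4] D. M. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 1954.

[5] I. V. Oseledets, M. V. Rakhuba and A. Uschmajew. Local convergence of alternating low-rank optimization methods with overrelaxation. arXiv:2111.14758.

[6] J. Bolte, A. Daniilidis and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17, 2007.

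[7] I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.* 20, 2717–2767, 2018. Numbering as in arXiv:1509.02376v2.

[8] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.

[9] A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier* 38(4), 189–213, 1988.

[10] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[11] Z. Wen, W. Yin and Y. Zhang. Solving a low-rank factorization model for matrix completion by a nonlinear successive over-relaxation algorithm. *Math. Program. Comput.* 4, 2012.

[12] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3, 1961.

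[13] Y. Miyatake, T. Sogabe and S.-L. Zhang. On the equivalence between SOR-type methods for linear systems and the discrete gradient methods for gradient systems. *J. Comput. Appl. Math.* 342, 2018.

[14] Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.* 6, 2013.

[15] J.-F. Aujol, C. Dossal and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29, 2019.

[16] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30, 2020.

[17] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

[18] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

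[19] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

[20] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* 47, 1993.

[21] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM* 72, 2025.

[22] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
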